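# Near-Linear Approximate Mean Shift Clustering for Every Monotone Kernel in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-tree mean shift bounds the error of each iteration for any monotone radial kernel, but has no subquadratic guarantee on its running time. We give a Monte Carlo algorithm that bounds both, with error measured against the local standard deviation. In fixed dimension $D$, it computes the means at all $N$ data points to within $\tau$ standard deviations in time $\tilde O(N\tau^{-2})$. It keeps this per-step accuracy for any number of iterations with a table built in time $\tilde O(N\tau^{-D-2})$, where logarithms of the aspect ratio are suppressed. Under the Orthogonal Vectors Hypothesis, no truly subquadratic algorithm can list such iterations with overhead $D^{O(D)}\tau^{-O(D/\log D)}$.

## 1 Introduction

This paper gives worst-case near-linear algorithms for approximate mean shift (MS) with an arbitrary monotone kernel. MS clusters data by repeatedly replacing each of $M$ query points with a weighted mean of $N$ reference points. Direct evaluation needs $NM$ kernel values per iteration.

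Wang, Lee, Gray and Rehg (2007) introduced dual-tree mean shift (DT-MS). Their Theorem 1 is a pruning rule which guarantees, for any monotone kernel, that the computed mean satisfies

$$|\hat m(x_q)-m(x_q)|_1\le\tau\,|m(x_q)|_1. \tag{1}$$

That theorem leaves three gaps: 1) it does not ensure that any pruning happens; 2) its tolerance depends on the origin, so that far from the origin a query need not move at all; 3) it says nothing about the cost of a whole run.

We measure error against the standard deviation of the points being averaged. This measure is translation invariant, and it implies (1) unless the mean is close to the origin (Corollary 1). Unlike DT-MS, our algorithm is randomized and may fail with a prescribed probability $\delta$. Our contributions are:

1. **One iteration.** For fixed $D$, the means at all data points take time $\tilde O(N\tau^{-2})$, with no assumption on the data or the bandwidth. One random sample serves all kernels at once. Other query sets cost an extra factor, their *crowding* (Theorem 1).
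2. **All iterations.** For fixed $D$, one table built in time $\tilde O(N\tau^{-D-2})$ supplies every step of an accurate trajectory from every data point (Theorem 2).
3. **Lower bounds.** Under the Orthogonal Vectors Hypothesis, a truly subquadratic algorithm for listing trajectories needs an exponent of $1/\tau$ that grows almost linearly with $D$, even for the Epanechnikov kernel (Theorem 3). Unconditionally, enforcing (1) near the origin can require $\Omega(N^2)$ kernel evaluations (Theorem 4).

Here $\tilde O$ hides powers of $\log(N/\tau\delta)$ and, in the second item, of the logarithm of the aspect ratio.

### 1.1 Mean shift

The reference set $X_R$ consists of $N$ points $x_r\in\mathbb R^D$, with repetitions allowed. The query set $X_Q$ consists of $M$ distinct points. A *kernel* is any nonincreasing function $K:[0,\infty)\to[0,\infty)$ with $K(0)>0$. The bandwidth is absorbed into $K$, and continuity is not required. The Epanechnikov kernel is $K(t)=\max\{0,1-t^2\}$. With $\|\cdot\|$ the Euclidean norm, put

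$$f(x)=\sum_rK(\|x-x_r\|),\qquad h(x)=\sum_rK(\|x-x_r\|)\,x_r.$$

When $f(x)>0$, let $E_x$ denote averaging over $r$ with weights $K(\|x-x_r\|)/f(x)$, and define

$$m(x)=E_x\,x_r=\frac{h(x)}{f(x)},\qquad \sigma_d(x)^2=E_x\big(x_r(d)-m_d(x)\big)^2,\qquad \sigma(x)^2=\sum_{d=1}^D\sigma_d(x)^2 .$$

Let $\ell(x)=\min_r\|x-x_r\|$, and let $H$ be the smaller of the diameter of $X_R$ and the support radius of $K$. For every $y$,

$$E_x\|x_r-y\|^2=\sigma(x)^2+\|m(x)-y\|^2. \tag{2}$$

Taking for $y$ the mean, the point $x$ and a reference point gives

$$\ell(m(x))\le\sigma(x),\qquad K(\sigma(x))>0,\qquad \sigma(x)\le H. \tag{3}$$

A sequence $z_0,z_1,\dots$ is a *$\tau$-accurate trajectory* if $f(z_t)>0$ and $\|z_{t+1}-m(z_t)\|\le\tau\sigma(z_t)$ for all $t$. Like (1), this controls each step, and not the distance to the exact trajectory.

Our upper bounds charge unit time for real arithmetic, rounding, a random integer and a kernel evaluation. The symbol $c_D$ denotes a factor $(2D)^{O(D)}$ that may change from line to line.

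### 1.2 Previous acceleration methods

Linear time bounds are known for dual-tree kernel sums (Ram et al., 2009; Curtin et al., 2015). They depend polynomially on the expansion constant of the data, which can be of order $N$. Lee and Gray (2008) added Monte Carlo pruning to dual trees. Other fast methods change the problem, either by replacing the kernel window with grid cells (Jang & Jiang, 2021) or by allowing errors in the distances (Har-Peled & Kumar, 2011). For a general kernel, a small error in distance can change a weight by an unbounded factor.

The Gaussian kernel admits special methods. The fast Gauss transform (Greengard & Strain, 1991) is near-linear in fixed dimension at queries where $f$ is not tiny. For arbitrary queries, the attention algorithm of Huang and Chen (2026), applied in dimension $D+1$, takes time $\tilde O(N^{2-2/(\lceil D/2\rceil+1)})$ when $M=N$. Both depend only polylogarithmically on $1/\tau$, and we claim no improvement over them for this kernel.

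For general kernels, the closest work is that of Cohen (1997) and Cohen and Kaplan (2004). They write a decay function as a mixture of balls and sample neighbors with probability inversely proportional to their distance rank. We use both ideas. In $\mathbb R^D$, this approach and approximate range counting (Aronov & Har-Peled, 2008) rest on exact nearest neighbor or ball emptiness queries. With the standard structures (Agarwal & Matoušek, 1993), the exponent of $N$ is again essentially $2-2/(\lceil D/2\rceil+1)$ per iteration. This is $4/3$ for $D=3$ and $16/9$ for $D=16$.

Nearest neighbor search itself is easier when the queries resemble the data (Vaidya, 1989; Clarkson, 1999), but MS iterates need not resemble the data. We know of no earlier worst-case near-linear bound for MS with general kernels in dimension $D\ge3$.

## 2 Rank-sampled dual-tree mean shift

**Dual-tree decomposition.** We use two published results about $n$ distinct points in $\mathbb R^D$.

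- (Callahan & Kosaraju, 1995.) In time $c_Dn\log(2n)$ one can find the closest pair, and build a binary tree with the points at its leaves together with $c_Dn$ ordered node pairs $(Q,R)$. Every ordered pair of distinct points lies in exactly one $Q\times R$. Each node pair has a vector $v_{QR}$ with
$$\|(x-y)-v_{QR}\|\le\|v_{QR}\|/100\qquad\text{for all }x\in Q,\ y\in R. \tag{4}$$
- (Arya et al., 1998.) After preprocessing in time $c_Dn\log(2n)$, a 2-approximate nearest neighbor of any point can be found in time $c_D\log(2n)$.

We build the tree on the distinct points of $X_Q\cup X_R$. Condition (4) takes the place of the pruning rule of DT-MS. It does not involve the kernel, which may still vary greatly within a node pair.

### 2.1 One iteration

The *crowding* of $X_Q$ is the largest number of queries that share a 2-approximate nearest reference point:

$$\max_r\ \#\{z\in X_Q:\|z-x_r\|\le2\ell(z)\}.$$

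Let $\lambda$ be a known upper bound on it. Then $M\le\lambda N$. If the queries are the data points, then $\ell$ vanishes on $X_Q$ and we may take $\lambda=1$.

Let $\operatorname{rank}(z,r)$ be the number of references at distance at most $\|z-x_r\|$ from $z$. Three things must be settled: how to bound ranks without computing them, how to sample from those bounds, and how to recover the means.

**Bounding the ranks.** We let each reference order the queries. Classify the node pairs by the cell containing $v_{QR}/\|v_{QR}\|$ in a grid of side $1/(100\sqrt D)$. There are at most $c_D$ classes.

For each reference $x_r$ and each class, take the pairs $(Q,R)$ of that class with $x_r\in R$. Sort them by increasing $\|v_{QR}\|$ and concatenate the queries in their nodes $Q$. We call the result a *list* of $x_r$. A query located at $x_r$ forms a list by itself. Every query then appears exactly once in the lists of $x_r$.

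The following lemma adapts the cone argument of Stone (1977).

**Lemma 1.** *If $z$ has position $j$ in a list of $x_r$, then $j\le\lambda\operatorname{rank}(z,r)$.*

**Proof:** The case $z=x_r$ is immediate. Otherwise put $x_r$ at the origin, and let $z'$ be one of the first $j$ queries in the list. By (4), $\|z'\|\le(1.01/0.99)\|z\|\le1.03\|z\|$. Also, the unit vectors along $z$ and $z'$ differ by at most $0.02+0.01+0.02$. Hence

$$\|z-z'\|\le\big|\|z\|-\|z'\|\big|+0.05\|z'\|.$$

At most $\lambda$ of these queries satisfy $\|z'\|\le2\ell(z')$. Each remaining one has a nearest reference $a$ with $\|z'-a\|<\|z'\|/2$, so

$$\|z-a\|<\big|\|z\|-\|z'\|\big|+0.55\|z'\|<\|z\|.$$

The last inequality is clear if $\|z'\|\le\|z\|$, and otherwise follows from $\|z'\|\le1.03\|z\|$. There are therefore at most $\operatorname{rank}(z,r)-1$ such references $a$. Each is nearest to at most $\lambda$ queries. Thus $j\le\lambda+\lambda(\operatorname{rank}(z,r)-1)$. □

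**Specifying the sampling step.** Put $s=\lceil128\lambda/\tau^2\rceil$. Algorithm 1 describes one trial. We run $J$ independent trials, where $J$ is the least odd integer at least $8\ln((D+1)MN/\delta)$.

**Algorithm 1** One trial, with all weights $W$ initially zero

```
for each reference x_r and each list L of x_r
    for each i ≥ 0 with 2^i ≤ |L|
        repeat s times
            draw j uniformly from {2^i, ..., 2^(i+1) − 1}
            if j ≤ |L| then W(L[j], r) += 2^i / s
```

For a fixed query $z$, the weights $W(z,r)$ are independent over $r$. Each is a scaled binomial variable, and Lemma 1 gives

$$\mathbb E\,W(z,r)=1,\qquad\operatorname{Var}W(z,r)\le\lambda\operatorname{rank}(z,r)/s. \tag{5}$$

**Specifying the estimates.** Fix a query $z$. For a set $S$ of references, each trial gives a total weight $\sum_{r\in S}W(z,r)$ and a $W$-weighted centroid, taken as $0$ if the total weight is zero. Let $\hat n(S)$ and $\hat\mu(S)$ be their coordinatewise medians over the trials.

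Let $t_1<\dots<t_k$ be the distances from $z$ to the references that gave it weight in some trial. Let $B_i$ be the set of references within distance $t_i$ of $z$. The *summary* stores the triples $(t_i,\hat n(B_i),\hat\mu(B_i))$ for each query. Given a kernel, put $\Delta_i=K(t_i)-K(t_{i+1})$ for $i<k$ and $\Delta_k=K(t_k)$, and return

$$\hat f(z)=\sum_i\Delta_i\,\hat n(B_i),\qquad\hat m(z)=\frac1{\hat f(z)}\sum_i\Delta_i\,\hat n(B_i)\,\hat\mu(B_i). \tag{6}$$

**Theorem 1.** *Let $0<\tau,\delta<1$, and let $X_Q$ have crowding at most $\lambda$. The summary is built, without access to the kernel, in time*

$$c_D\,\lambda N\tau^{-2}\log^3\frac{2\lambda N}{\tau\delta}.$$

*Evaluating (6) at all queries for one kernel takes no longer. With probability at least $1-\delta$, simultaneously for all kernels and all $z\in X_Q$, we have $|\hat f(z)-f(z)|\le\tau f(z)$ and, if $f(z)>0$,*

$$|\hat m_d(z)-m_d(z)|\le\tau\,\sigma_d(z)\qquad(d=1,\dots,D).$$

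**Proof:** *Balls.* Fix $z$, and let $S$ be the nonempty set of references in some closed ball about $z$. Let $n$, $\mu$ and $\omega_d$ be its size, its centroid and its standard deviation in coordinate $d$. Every $r\in S$ has rank at most $n$. By (5),

$$\operatorname{Var}\sum_{r\in S}W(z,r)\le\frac{\lambda n^2}s,\qquad\operatorname{Var}\sum_{r\in S}W(z,r)\big(x_r(d)-\mu_d\big)\le\frac{\lambda n^2\omega_d^2}s.$$

These sums have means $n$ and $0$. By Chebyshev's inequality, they deviate by more than $\tau n/4$ and $\tau n\omega_d/4$, respectively, with probability at most $1/8$ each. When neither deviation occurs, coordinate $d$ of the trial's centroid is within $\tau\omega_d/3$ of $\mu_d$.

By Hoeffding's inequality, each median violates its bound with probability at most $e^{-J/8}$. There are at most $MN$ pairs $(z,S)$. So with probability at least $1-\delta$, all of them satisfy

$$|\hat n(S)-n|\le\tau n/4,\qquad|\hat\mu_d(S)-\mu_d|\le\tau\omega_d/3\quad(d=1,\dots,D). \tag{7}$$

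This event does not depend on the kernel.

*Kernels.* Assume (7), fix $K$ and $z$, and put $S_u=\{r:K(\|z-x_r\|)>u\}$ for $u\ge0$. By monotonicity, each nonempty $S_u$ is one of the sets just considered. Below, $n,\mu,\omega_d,\hat n,\hat\mu$ refer to $S_u$, and integrals run over the $u$ with $S_u\ne\emptyset$.

The estimates for a set depend only on its sampled references. Thus (6) says that $\hat f=\int\hat n\,du$ and $\hat f\hat m=\int\hat n\hat\mu\,du$. The exact quantities satisfy

$$\int n\,du=f,\qquad\int n(\mu-m)\,du=0,\qquad\int n\big(\omega_d^2+(\mu_d-m_d)^2\big)\,du=f\sigma_d^2.$$

The first identity and (7) give $|\hat f-f|\le\tau f/4$. If $f>0$, the second gives

$$\hat f\,(\hat m_d-m_d)=\int\hat n(\hat\mu_d-\mu_d)\,du+\int(\hat n-n)(\mu_d-m_d)\,du.$$

By (7), the Cauchy–Schwarz inequality and the third identity, the right side has absolute value at most

$$\frac{5\tau}{12}\int n\,\omega_d\,du+\frac\tau4\int n\,|\mu_d-m_d|\,du\le\frac23\tau f\sigma_d.$$

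Dividing by $\hat f\ge3f/4$ proves the error bound.

*Time.* The lists are never written out. Number the queries in leaf order, so that the queries of each node form an interval. Traverse the tree depth first. For each class, keep a balanced search tree of the pairs $(Q,R)$ whose node $R$ lies on the current root path. It is keyed by $\|v_{QR}\|$ and stores subtree sums of query counts. Each pair is inserted and deleted once. At the leaf of $x_r$, any position in any list of $x_r$ is then found in logarithmic time.

All trials together make at most $c_DNsJ\log(2M)$ draws. For each query, sort its draws by distance and sweep outward, maintaining each trial's total weight and centroid. A draw changes one trial, so balanced search trees update the medians in time $O(D\log(2J))$. Since $M\le\lambda N$, the total is as stated. The sums (6) have at most one term per draw. □

**Corollary 1.** *On the event of Theorem 1, the bound (1) holds at every query with $|m|_1\ge\sum_d\sigma_d$. For example, it holds at all queries with $f>0$ if $X_R\subset[1,2]^D$. For any data, it holds at all queries with $f>0$ once those with $|\hat m|_1<2\sqrt DH$ are recomputed exactly, at cost $O(DN)$ each.*

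**Proof:** We have $|\hat m-m|_1\le\tau\sum_d\sigma_d$. In $[1,2]^D$, $\sigma_d\le1\le m_d$. In general $\sum_d\sigma_d\le\sqrt DH$ by (3), so $|\hat m|_1\ge2\sqrt DH$ implies $|m|_1\ge\sum_d\sigma_d$. □

In blurring MS (Cheng, 1995), the references move with the queries, so Theorem 1 applies with $\lambda=1$ in every iteration.

### 2.2 All iterations

In ordinary MS the queries gather, and their crowding can become large. We spend part of the tolerance on rounding them to a fixed set of small crowding. This set is a variant of the approximate centroid sets of Matoušek (2000). Merging trajectories on a grid was used as a heuristic by Carreira-Perpiñán (2006).

**Specifying the rounding set.** Assume that the references are not all equal. Rescale so that the smallest nonzero distance between them is $1$. Their diameter $\Phi$ is then the *aspect ratio*. Put $\eta=\tau/5$.

Let $Z$ consist of the data points and, for every power of two $t\in[\eta^2/4,\Phi]$, the points of the lattice $(\eta t/\sqrt D)\mathbb Z^D$ within distance $2t$ of $X_R$. The algorithm may use any overestimate of $\Phi$ by a factor at most two. Note that $Z$ does not depend on the kernel.

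**Lemma 2.** *The crowding of $Z$ is at most $c_D\tau^{-D}\log(2\Phi/\tau)$. For every kernel and every $x\in\mathbb R^D$ with $f(x)>0$, some $z\in Z$ satisfies $f(z)>0$ and $\|z-m(x)\|\le\eta\sigma(x)$.*

**Proof:** Fix $x_r$. Exactly one data location counts toward its crowding. A lattice point $z$ of scale $t$ counts only if $\|z-x_r\|\le2\ell(z)\le4t$. There are at most $(8\sqrt D/\eta+1)^D$ such points per scale, and $O(\log(2\Phi/\tau))$ scales.

For the second claim, write $m=m(x)$ and $\sigma=\sigma(x)$. Let $a$ be a reference nearest to $m$, and put $\ell=\|m-a\|$. Then $\ell\le\sigma$ by (3). If $\ell\le\eta\sigma$, take $z=a$. Otherwise, since each $\|x_r-a\|$ is zero or at least one, (2) gives

$$\ell\le E_x\|x_r-a\|\le E_x\|x_r-a\|^2=\sigma^2+\ell^2\le2\ell^2/\eta^2.$$

Hence $\eta^2/2\le\ell\le\Phi$, and one of our scales satisfies $t\le\ell<2t$.

Move $m$ a distance $\eta t/2$ toward $a$, and round the result to the nearest lattice point $z$ of scale $t$. Rounding moves it by at most $\eta t/2$. Thus $\|z-m\|\le\eta\sigma$ and $\|z-a\|\le\ell<2t$, so $z\in Z$. Finally, $f(z)\ge K(\ell)\ge K(\sigma)>0$ by (3). □

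**Theorem 2.** *Let $0<\tau,\delta<1$, and let $X_R$ have aspect ratio $\Phi$. For any kernel, one can compute in time*

$$c_D\,N\tau^{-D-2}\log^4\frac{2N\Phi}{\tau\delta}$$

*a finite set $Z^+$ and a table $F:Z^+\to Z^+$ with the following property. With probability at least $1-\delta$, the set $Z^+$ contains every data point, and $z,F(z),F(F(z)),\dots$ is an infinite $\tau$-accurate trajectory for every $z\in Z^+$.*

**Proof:** Enumerate $Z$ and remove duplicates by sorting. Apply Theorem 1 to $X_Q=Z$, with tolerance $\eta$ and the crowding bound of Lemma 2. Put $Z^+=\{z\in Z:\hat f(z)>0\}$. For $z\in Z^+$, let $F(z)$ be a 2-approximate nearest neighbor of $\hat m(z)$ in $Z^+$. These steps take the stated time.

On the event of Theorem 1, $Z^+=\{z\in Z:f(z)>0\}$, which contains the data points, and $\|\hat m(z)-m(z)\|\le\eta\sigma(z)$. By Lemma 2, some point of $Z^+$ lies within $2\eta\sigma(z)$ of $\hat m(z)$. Therefore

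$$\|F(z)-m(z)\|\le4\eta\sigma(z)+\eta\sigma(z)=\tau\sigma(z).\qquad□$$

The same argument lets any other starting point $x$ with $f(x)>0$ enter $Z^+$ after one evaluation of $m(x)$. Its later steps are table lookups.

**Stopping.** We use the standard ascent function (Cheng, 1995),

$$G(x)=-\sum_r\int_0^{\|x-x_r\|^2}K(\sqrt u)\,du.$$

**Corollary 2.** *Assume the event of Theorem 2, and let $\epsilon>2\tau H$. Stop each trajectory at the first $z$ with $\|F(z)-z\|<\epsilon$. Then every trajectory stops, every earlier step increases $G$, and the final point satisfies $\|m(z)-z\|<3\epsilon/2$. All final points are found within the time bound of Theorem 2.*

**Proof:** Monotonicity of $K$ and (2) give

$$G(y)-G(z)\ge f(z)\,E_z\big(\|z-x_r\|^2-\|y-x_r\|^2\big)=f(z)\big(\|z-m(z)\|^2-\|y-m(z)\|^2\big).$$

For $y=F(z)$ we have $\|y-m(z)\|\le\tau H<\epsilon/2$. A step of length at least $\epsilon$ therefore has $\|z-m(z)\|>\epsilon/2$, and it strictly increases $G$. Such steps cannot form a cycle in the finite set $Z^+$. The bound at the final point follows from the triangle inequality. Recording the final point of each visited state ensures that each table entry is followed only once. □

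## 3 Lower bounds and discussions

We examine two features of these results: the growth of the exponent of $1/\tau$ between Theorems 1 and 2, and the exact recomputation in Corollary 1.

**The cost of later iterations.** We use the randomized Orthogonal Vectors Hypothesis (OVH). It states that for every $\alpha>0$ there is a $c$ for which no bounded-error algorithm decides, in time $O(n^{2-\alpha})$, whether two sets of $n$ vectors in $\{0,1\}^{c\log n}$ contain an orthogonal pair $(u,v)$, one from each set. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). Both OVH and the next theorem refer to the word RAM.

**Theorem 3.** *Assume OVH, and let $0<\alpha<1$ and $C>0$. No bounded-error algorithm, given $\tau$, $D\ge2$ and $N$ points of $\mathbb R^D$ with $O(\log N)$-bit coordinates, lists the first $\lceil1/\tau\rceil$ steps of a $\tau$-accurate Epanechnikov trajectory from every data point in time*

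$$(2D)^{CD}\,N^{2-\alpha}\,\tau^{-CD/\log D}.$$

**Proof:** We build a background density that carries one trajectory along a ray for each vector $u$. The trajectory is deflected exactly when $u$ has an orthogonal partner. Fix $c$. All asymptotics are for $n\to\infty$.

*Step 1: Reducing the dimension.* This step combines Chinese remaindering (Williams, 2018; Chen, 2018) with guessing partial sums (Rubinstein, 2018). Put

$$b=\lceil(\log\log n)^2\rceil,\qquad k=\lceil(\log b)^2\rceil,\qquad g=\lceil c\log n/(bk)\rceil.$$

Let $P$ be the product of the $b$ smallest primes exceeding $k$, so that $P=2^{O(b\log b)}$. After padding, split each vector into $g$ groups of $k$ blocks of $b$ bits. Encode block $j$ of group $i$ of $u$ by the integer $U_{ij}\in[0,P)$ whose residues modulo these primes are its bits. Define $V_{ij}$ from $v$ in the same way.

Modulo each prime, $\sum_jU_{ij}V_{ij}$ is a count of common ones, and this count is at most $k$. Hence $u\cdot v=0$ if and only if, for some $w\in\{0,\dots,kP\}^g$,

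$$\sum_{i=1}^g\Big(\sum_{j=1}^kU_{ij}V_{ij}-Pw_i\Big)^2=0.$$

There are $2^{O(\log n/\log b)}=n^{o(1)}$ choices of $w$. Fix one.

Expanding the squares writes the left side as an inner product of two integer vectors of dimension $g(k+1)^2$, one depending on $u$ and one on $v$. Their norms are at most an integer $\Gamma$ with $2^b\le\Gamma\le2^{O(b\log b)}$. Divide them by $\Gamma$ and add one padding coordinate for each side. This gives unit vectors $\bar u,\bar v$ in dimension $D_1=g(k+1)^2+2$. With $\gamma=1/(12\Gamma^2)$, each product $\bar u\cdot\bar v$ is zero or lies in $[12\gamma,1]$. It remains to detect a zero.

*Step 2: Sources and targets.* Put

$$D_2=kD_1,\qquad D=D_1+D_2+2,\qquad q=\lceil n^{1/D_2}\rceil,\qquad L=4qD.$$

Then $D=\Theta(k^2\log n/b)$. It follows that $c_D=n^{o(1)}$, $L^D=n^{1+o(1)}$ and $\log L=O(b)$.

Assign to the vectors $u$ unit vectors $e(u)\in\mathbb R^{D_2+1}$ at mutual distance at least $1/(q\sqrt{D_2})$. These are obtained by lifting a grid in $[0,D_2^{-1/2}]^{D_2}$ to the unit sphere. With $\theta=\sqrt{1/3-\gamma}\ge1/2$, define

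$$a(u)=(\bar u,\,e(u),\,1)/\sqrt3,\qquad y(v)=(-\theta\bar v,\,0,\,1).$$

The points $La(u)$ are the *sources*, and they are more than $2$ apart. The points $y(v)$ are the *targets*.

Writing $\xi=\theta\,\bar u\cdot\bar v$, the squared distance from $y(v)$ to the line $\mathbb Ra(u)$ is

$$1-\gamma+(2\xi-\xi^2)/3. \tag{8}$$

If $\bar u\cdot\bar v=0$, this equals $1-\gamma$ and is attained at $a(u)/\sqrt3$. Otherwise $6\gamma\le\xi\le1$, and it is at least $1+\gamma$.

*Step 3: The background.* Put

$$\beta=\frac\gamma{100DL^2},\qquad\kappa=\frac{2\beta}{D+4},\qquad T=\Big\lceil\frac{\ln(2L)}\kappa\Big\rceil,\qquad\tau=\frac\gamma{100T}.$$

Thus $2^b\le1/\tau\le2^{O(b\log b)}$, and $1/\tau$ exceeds every fixed power of $\log n$.

On the cube $[-2L,2L]^D$, let $p(x)=1-\beta\|x\|^2$, which lies in $[1/2,1]$. Let $I=\int K(\|x\|)\,dx\ge1/c_D$. Draw $N_0=\lceil\tau^{-4}(4L)^D/I\rceil$ independent points from the density proportional to $p$ on the cube. Put $\rho=N_0I/\int p$, so that $\tau^{-4}\le\rho\le3\tau^{-4}$.

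The data set consists of these points, the sources, and $\lceil12\tau^{-4}/\gamma\rceil$ copies of each target, all rounded to the grid $n^{-3}\mathbb Z^D$. It has $N=n^{1+o(1)}$ points. Rejection sampling with $O(\log n)$-bit precision generates it in time $n^{1+o(1)}$, up to $o(1)$ in total variation.

Write $\psi(x)=h(x)-f(x)x$. The normalized Epanechnikov kernel has mean zero and covariance $1/(D+4)$ times the identity. So for $\|x\|\le L+1$, the expected contributions of the unrounded background to $f(x)$ and $\psi(x)$ are $\rho\bar p(x)$ and $-\rho\kappa x$, where

$$\bar p(x)=1-\beta\Big(\|x\|^2+\frac D{D+4}\Big)\in[1/2,1].$$

Each of these $D+1$ scalar sums has independent terms bounded by $1$ and total variance at most $\rho$. By Bernstein's inequality, it deviates by more than $\tau^{3/2}\rho$ with probability at most $2e^{-1/(4\tau)}$. Take a union bound over the $n^{O(D)}$ grid points $x$ with $\|x\|\le L+1$.

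All summands are $O(1)$-Lipschitz. Passing from grid points to general $x$, and rounding the data, therefore changes the sums by $o(1)$. The sources contribute at most $1$. So with probability $1-o(1)$, uniformly for $\|x\|\le L+1$,

$$f(x)=\rho\big(\bar p(x)+o(\tau)\big)+f_*(x),\qquad\psi(x)=\rho\big(-\kappa x+o(\tau)\big)+\psi_*(x), \tag{9}$$

where $f_*$ and $\psi_*$ are the contributions of the unrounded targets. Assume (9) from now on.

*Step 4: Reading the answer.* Call a step $z\to z'$ *regular* if

$$\|z\|\le L+1\quad\text{and}\quad\|z'-(1-\kappa/\bar p(z))z\|\le2\tau.$$

This can be tested directly, and regular steps have length $o(1)$. By (9) and $\sigma\le1$, every $\tau$-accurate step from a point with $\|z\|\le L+1$ and $f_*(z)=0$ is regular.

Follow a $\tau$-accurate trajectory from the rounded source of $u$, and write $a=a(u)$. Suppose that its first $t\le T$ steps are regular. Put $r_0=L$ and $r_{i+1}=(1-\kappa/\bar p(z_i))r_i$. These factors lie in $(0,1)$, so errors at most add up:

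$$\|z_t-r_ta\|\le\tau+2\tau t\le0.03\gamma. \tag{10}$$

In particular $\|z_t\|\le L+1$. Also $0\le r_i-r_{i+1}\le2\kappa L\le0.01\gamma$, and if $t=T$ then $r_T\le Le^{-\kappa T}\le1/2$.

First suppose that no $\bar v$ is orthogonal to $\bar u$. By (8) and (10), every target is at distance at least $\sqrt{1+\gamma}-0.03\gamma>1$ from $z_t$, so $f_*(z_t)=0$. By induction, the first $T+1$ steps are all regular.

Now suppose that $\bar u\cdot\bar v=0$ and that the first $T+1$ steps are all regular. The sequence $r_t$ passes $1/\sqrt3$, so some $t\le T$ has $\|z_t-a/\sqrt3\|\le0.04\gamma$. Then $\|z_t-y(v)\|\le1-\gamma/4$. Each copy of $y(v)$ has weight at least $\gamma/4$, and hence $f_*(z_t)\ge\rho$.

The unit vector $e=(0,e(u),0)$ is orthogonal to every target, while $z_t\cdot e\ge0.3$. By (9),

$$\psi(z_t)\cdot e\le-0.3f_*(z_t)+o(\rho),\qquad f(z_t)\le3f_*(z_t).$$

Thus $\|m(z_t)-z_t\|\ge0.1-o(1)$. The step from $z_t$ cannot be both accurate and regular, a contradiction.

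Since $T+1\le1/\tau$, the listed trajectories decide whether some $\bar u\cdot\bar v$ is zero. Moreover,

$$\frac{D\log(1/\tau)}{\log D}=O\Big(\frac{k^2\log b}{\log\log n}\log n\Big)=o(\log n).$$

The supposed algorithm therefore takes time $n^{2-\alpha+o(1)}$. For each $w$, take the majority answer of $O(\log n)$ independent repetitions. This solves Orthogonal Vectors in time $n^{2-\alpha+o(1)}$ for every $c$, contradicting OVH. □

The proof also shows that, under OVH, no word-RAM algorithm attains the bound of Theorem 1 for arbitrary query sets with the factor $\lambda$ deleted. One could apply it $T+1$ times, starting from the sources and stopping at the first irregular step.

**The cost of measuring error from the origin.** The exceptional queries in Corollary 1 are expensive for every algorithm.

**Theorem 4.** *For every $n\ge2$ there is a set $X_Q=X_R$ of $N=3n+1$ integers with the following property. Suppose that an algorithm accesses the kernel only by evaluating it, and that for every kernel it achieves (1) at all queries with $\tau<1$ and probability at least $2/3$. Then on some kernel it makes at least $2n^2/3$ evaluations in expectation.*

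**Proof:** Let

$$A=\{-2n^2-i:0\le i<n\},\qquad B=\{\pm jn:1\le j\le n\},$$

$$K_0(t)=1+5n^2-\min\{\max\{t,n\},5n^2\}.$$

The data are $A$, $B$ and the point $w=\sum_{y\in B}y^2-K_0(0)\sum_{x\in A}x$, which satisfies $w\ge5n^2$.

The $2n^2$ distances $y-x$ with $x\in A$ and $y\in B$ are distinct integers strictly between $n$ and $5n^2$. Since $\sum_{y\in B}y=0$, every $x\in A$ has

$$h(x)=K_0(0)\sum_{x'\in A}x'+\sum_{y\in B}(1+5n^2+x-y)\,y+w=0.$$

For $K_0$, the bound (1) therefore forces the output $\hat m(x)=0$.

Now fix $x\in A$ and $y\in B$, and add $\max\{0,\frac12-|t-(y-x)|\}$ to $K_0$. The result is still a kernel. It has $h(x)=y/2\ne0$, so (1) forbids the output $0$. The probability of that output differs by at least $1/3$ between the two kernels.

Consequently, on $K_0$ the algorithm must evaluate the kernel in the open interval of radius $1/2$ about $y-x$ with probability at least $1/3$. These $2n^2$ intervals are disjoint, and summing over them proves the bound. □

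## 4 Conclusions

For every monotone radial kernel in fixed dimension, MS started from the data points can be run in near-linear time, with each step accurate to a chosen fraction of the local standard deviation. The main tool is a lower bound on distance ranks that is read off a dual-tree decomposition without looking at the kernel.

The guarantees are probabilistic, the factor $c_D$ is large, and we report no experiments. It remains open whether the algorithms can be derandomized, whether the aspect ratio can be removed from Theorem 2, and what the exact exponent of $1/\tau$ is.
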